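\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\epsilon}
\newcommand{\ag}[1]{\left\langle#1\right\rangle}

\title[Relaxation of a random landscape]{Relaxation of a random landscape:\\ the law of local entropy in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{\emph{Abstract:}}
Local entropy replaces a loss $f$ by the solution $u$ of a viscous Hamilton-Jacobi equation. We find the law of $u$ when $f$ is an isotropic Gaussian random field and the dimension tends to infinity, at every time and every positive viscosity. The fluctuations of $u$ are Gaussian, and their covariance is given by a one-dimensional Hopf-Lax formula. This proves the functional renormalization group equation predicted for this model, including its cusp. The relaxed landscape has two phases. In the first, which extends well past the convexity threshold, $\nabla u$ can be computed to any relative accuracy from a number of gradients of $f$ that does not depend on the dimension. In the second, a fixed fraction of $\nabla u$ behaves like white noise, and we find the exact error of the best stable algorithm. One momentum iteration is optimal in both phases.

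\medskip
\noindent\textbf{\emph{Keywords:}} local entropy, viscous Burgers, Gaussian random fields, functional renormalization, chaos, spin glasses, smoothing, momentum
}

\section{Introduction}

\subsection{Overview of the main results}
The local entropy of a loss $f:\R^n\to\R$ was introduced by \citet{baldassi} and used to train deep networks by \citet{entropysgd}. \citet{deep} identified it with the solution $u(x,\g)$ of
\begin{equation}\label{eq:vhj}\tag{viscous-HJ}
\partial_\g u=-\tfrac12|\nabla u|^2+\tfrac1{2\beta}\Delta u,\qquad u(x,0)=f(x).
\end{equation}
The case for descending $u$ in place of $f$ rests on two claims: that $u$ is a more regular landscape, and that $\nabla u$ can be computed without the curse of dimensionality. They support the first by an upper bound on the Hessian, and the second by the fast mixing of an auxiliary diffusion when $f+|\cdot|^2/2\g$ is convex. This leaves open what $u$ looks like, and whether its gradient can be computed, once that convexity is lost.

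We answer both questions for the standard model of a rugged loss, the centered Gaussian field with covariance
\begin{equation}\label{eq:cov}
\E f(x)f(y)=n\,B\big(|x-y|^2/n\big),\qquad n\to\infty .
\end{equation}
The answers depend on a single number $r_*=r_*(\g,\beta)$, defined by an obstacle problem in Sec.~\ref{s:obstacle}. It is a squared smoothing length, and it is never smaller than the value $r_0$ supplied by the viscosity. We write
\begin{equation}\label{eq:constants}
r_0=\frac{2\g}{\beta},\qquad M=\frac{r_*}2-2\g^2B'(r_*),\qquad d_*=\frac{r_*-r_0}{2\g^2}.
\end{equation}

\emph{The law of the relaxed landscape.} Theorem~\ref{thm:clt} shows that $(u-\E u)/\sqrt n$ converges to a Gaussian field, jointly in space and time. At time $\g$, its covariance at squared distance $nz$ is
\begin{equation}\label{eq:HL}\tag{HL}
B_\g(z)=\max_{r\ge r_*}\Big\{B(r)-\frac{(z+2M-r)^2}{8\g^2}\Big\}.
\end{equation}
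Thus a viscous equation in $n$ variables for the loss becomes an inviscid equation in one variable for its covariance (Corollary~\ref{cor:frg}). This is the functional renormalization group equation, which \citet{ldw} derived by the replica method.

\emph{Regularity.} We call $(\g,\beta)$ \emph{smooth} if $d_*=0$ and \emph{rough} if $d_*>0$. Lemma~\ref{lem:phase} decides between the two by an explicit inequality. Corollary~\ref{cor:reg} gives
\[
\lim_{z\downarrow0}\ \lim_{n\to\infty}\ \tfrac1n\,\E|\nabla u(x,\g)-\nabla u(x',\g)|^2=2d_*,\qquad |x-x'|^2=nz .
\]
The same limit for $\nabla f$ is zero. In the rough phase, relaxation therefore turns a continuous gradient field into one that is discontinuous on the scale of the landscape.

\emph{Computing the gradient.} In Sec.~\ref{s:alg} we show that the least mean square error per coordinate with which a stable algorithm can compute $\nabla u$ is exactly $d_*$. Stable algorithms include the inner loops of \citet{deep} run for any fixed number of steps. The optimal error is approached by a momentum iteration on the heat-smoothed loss, which never samples the Gibbs measure.

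The main step is Theorem~\ref{thm:chaos}, which determines the distance between samples of two local Gibbs measures. We prove it by integrating by parts three times: in the sample, in the loss, and in the center $x$. The argument is the same for every type of replica symmetry breaking.

\section{Background}

\subsection{Local entropy and its gradient}
Fix $\beta\in(0,\infty)$ and let $G_v$ be the Gaussian density with covariance $vI$. The solution of \eqref{eq:vhj} is
\[
u(x,\g)=-\beta^{-1}\log\big(G_{\g/\beta}*e^{-\beta f}\big)(x).
\]
Let $\ag{\cdot}$ denote the average over the local Gibbs measure with center $x$, whose density is proportional to $\exp(-\beta f(y)-\beta|y-x|^2/2\g)$. Put $w=y-x$ and $m=\ag w$. A tilde marks an independent sample from the same measure. Differentiation gives
\begin{equation}\label{eq:diff}
\nabla u=-m/\g,\qquad \nabla_x\ag{\varphi(x,y)}=\ag{\nabla_x\varphi}+\tfrac\beta\g\ag{\varphi\,(w-m)}.
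\end{equation}
Entropy-SGD estimates $m$ by running Langevin dynamics in $y$.

\subsection{Gaussian landscapes}
Fields of the form \eqref{eq:cov} are a common model for high-dimensional losses; see \citet{braydean} and \citet[Sec.~2]{deep}. By \citet{schoenberg}, \eqref{eq:cov} is a covariance in every dimension exactly when $B(z)=\int e^{-\lambda z}\nu(d\lambda)$ for a finite measure $\nu$ on $[0,\infty)$. We assume throughout that $\nu\ne0$ is carried by a bounded interval $(0,\Lambda]$. Then $f$ is smooth, $B$ is entire, and $B,-B',B'',-B'''$ are positive and bounded on $[0,\infty)$.

Constants $c,C$ never depend on $n$. The letter $g$ denotes a standard Gaussian vector independent of $f$.

\begin{lemma}\label{lem:apriori}
There is a random variable $A$, with $\mathbb P(A>t)\le e^{-cnt^2}$ for $t\ge C$, such that
\[
\|\nabla^jf(y)\|_{\rm op}\le A\,n^{1-j/2}\big(1+|y|/\sqrt n\big),\qquad y\in\R^n,\quad j=0,1,2 .
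\]
Every moment of $|w|/\sqrt n$ under $\E\ag\cdot$ is bounded uniformly in $n$ and $x$.
\end{lemma}

\begin{proof}
The process $n^{(j-1)/2}\partial_e^jf(y)$, indexed by $y$ and a unit vector $e$, has bounded variance. Its increments have variance at most $C(|y-y'|^2/n+|e-e'|^2)$. By the Sudakov-Fernique inequality, its expected supremum over $|y|\le k\sqrt n$ is at most $Ck\sqrt n$. Gaussian concentration and a union bound over $k\ge1$ give the first claim. The case $j=0$ implies that, at $x=0$, the Gibbs mass of $\{|w|>t\sqrt n\}$ is at most $e^{-cnt^2}$ for $t\ge C(1+A)$. Other centers follow by stationarity.
\end{proof}

These bounds justify the integrations by parts below. They also upgrade convergence in probability of normalized inner products to convergence of moments. For random variables, limits and $o(1)$ refer to probability under $\E\ag\cdot$.

We also use Bochner's theorem in the following form. If $U,V$ are jointly stationary vector fields, continuous in mean square, then
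\begin{equation}\label{eq:bochner}
\E\,U(0)\cdot V(x)=\int e^{i\omega\cdot x}\,\pi(d\omega),\qquad \|\pi\|_{\rm TV}^2\le\E|U(0)|^2\,\E|V(0)|^2 .
\end{equation}

\subsection{Spherical spin glasses}
We need one result from spin glass theory, the Crisanti-Sommers formula \citep{talagrand,chen13}. Let $\xi(t)=\sum_{p\ge1}a_pt^p$ with $a_p\ge0$ and $\xi(2)<\infty$. Let $\mathcal H$ be the centered Gaussian field on the sphere $|\sigma|^2=n$ with covariance $n\xi(\sigma\cdot\sigma'/n)$. Then $n^{-1}$ times the logarithm of the spherical average of $e^{\mathcal H}$ converges in probability to
\begin{equation}\label{eq:CS}\tag{CS}
\min_\alpha\ \frac12\int_0^1\Big[\xi'(t)\alpha(t)+\frac1{\int_t^1\alpha}-\frac1{1-t}\Big]dt,
\end{equation}
where $\alpha$ ranges over distribution functions of probability measures on $[0,1]$. The formula is usually stated for measures supported away from $1$. The infimum is the same: moving the mass above $\hat t$ to $\hat t$ lowers the second term and changes the first by $O(1-\hat t)$.

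\subsection{Burgers turbulence, renormalization and chaos}
The field $\nabla u$ solves the viscous Burgers equation with random initial data. \citet{bmp} studied Burgers turbulence in infinite dimension with replicas. \citet{bbm} related its shocks to the cusp in the functional renormalization group of \citet{fisher}. The flow of the covariance for large $n$ was derived by \citet{ldw} and reconciled with replica symmetry breaking by \citet{ldmw}. Our model is their case of internal dimension zero. These works are not rigorous, and we know of no earlier proof of their predictions for it.

The mean of $u$ is understood. It was computed by \citet{fs} and established by \citet{klimovsky}. \citet{bak} analyze the phase diagram for general elastic manifolds. Sec.~\ref{s:obstacle} recasts this one-point theory in the form we need, and is not claimed as new.

Theorem~\ref{thm:chaos} is a statement of chaos. For spherical models with an external field, \citet{chhs} prove disorder chaos for even mixtures by a two-replica interpolation. \citet{eldan} treats odd mixtures without a field. Here there is a field, all odd terms are present, and the two measures have different centers. Integration by parts was used by \citet{cp} to obtain a weak form of chaos, in which the overlap concentrates near a possibly random value. We identify the value by using the fact that stationarity fixes the response to a shift of the center. In expectation, this fact is the statistical tilt symmetry of \citet{svbo}.

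\section{Variational interpretation of the smoothing length}\label{s:obstacle}

\subsection{An obstacle problem}
Let $\chi_0(r)=\min(\beta r/2,\g)$, which reaches the value $\g$ at $r_0$. Consider
\begin{equation}\label{eq:obstacle}
\mathcal P=\min\Big\{\int_0^\infty\Big[-B'\chi'+\frac1{4\chi}-\frac1{4\chi_0}\Big]dr\ :\ \chi\text{ concave},\ 0\le\chi\le\chi_0\Big\}.
\end{equation}
Every admissible $\chi$ is nondecreasing, so the integrand is nonnegative.

\begin{lemma}\label{lem:radius}
Problem \eqref{eq:obstacle} has a unique minimizer, and this minimizer reaches the value $\g$. Let $r_*\ge r_0$ be the first point at which it does, and define $M$ and $d_*$ by \eqref{eq:constants}. Then
\begin{equation}\label{eq:replicon}
4\g^2B''(r_*)\le1,
\end{equation}
and
\[
\tfrac1n\E u\to-\mathcal P,\qquad \tfrac1n|w|^2\to M,\qquad \tfrac1n\E|\nabla u|^2\to-2B'(r_*)+d_* .
\]
\end{lemma}

\begin{proof}
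1. Take $x=0$. On the sphere $|y|^2=n\ell$, the field $-\beta f$ is a random constant of order $\sqrt n$ plus a spherical spin glass with $\xi(t)=\beta^2[B(2\ell(1-t))-B(2\ell)]$. In \eqref{eq:CS} substitute $r=2\ell(1-t)$ and $\chi(r)=\beta\ell\int_t^1\alpha$. Then
\[
\chi(r)=\frac\beta2\int\min(r,a)\,\mu(da)
\]
for a probability measure $\mu$ on $[0,2\ell]$. These $\chi$ are exactly the concave nondecreasing functions on $[0,2\ell]$ with $\chi(0)=0$ and $\chi'\le\beta/2$. Subtract the large deviation cost of $|y|^2=n\ell$ under $G_{\g/\beta}$ and divide by $\beta$. The result is $\Phi(\ell)=\min_\mu J_\ell(\mu)$, where
\[
J_\ell(\mu)=\int_0^{2\ell}\Big[-B'\chi'+\frac1{4\chi}-\frac1{2\beta r}\Big]dr-\int_{r_0}^{2\ell}\Big[\frac1{4\g}-\frac1{2\beta r}\Big]dr .
\]
By Lemma~\ref{lem:apriori}, with high probability the spherical free energies are locally equi-Lipschitz in $\sqrt\ell$ and grow at most linearly in $\sqrt\ell$. Laplace's method shows that $-\E u/n\to\max\Phi$, and that $|w|^2/n$ concentrates on the maximizers of $\Phi$. Maximizers exist, because $\Phi\to-\infty$ at $0$ and at $\infty$.

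The functional in \eqref{eq:CS} is strictly convex and lower semicontinuous on a compact set, and $\ell$ enters only through its linear term, smoothly. The minimizer is therefore unique, and $\Phi$ is differentiable by Danskin's theorem.

2. For given $\ell$ and $\mu$, define $\Gamma$ on $(0,2\ell]$, up to a constant, by
\begin{equation}\label{eq:Gamma}
\Gamma'(a)=-B'(a)-\int_a^{2\ell}\frac{dr}{4\chi(r)^2},\qquad\text{so that}\qquad \Gamma''=\frac1{4\chi^2}-B''.
\end{equation}
Moving mass from $b$ to $a$ changes $J_\ell$ at the rate $\frac\beta2(\Gamma(a)-\Gamma(b))$. Hence, if $\mu$ is optimal, every positive point of its support minimizes $\Gamma$. Let $\bar r$ be the largest point of the support. It is positive because $J_\ell(\mu)<\infty$. Since $\Gamma'(2\ell)>0$, we have $\bar r<2\ell$, and so $\Gamma'(\bar r)=0$ and $\Gamma''(\bar r)\ge0$.

3. Now let $\ell$ maximize $\Phi$, and let $\mu$ be optimal for $\ell$. For $\ell'$ near $\ell$ we have $\Phi(\ell')\le J_{\ell'}(\mu)$, with equality at $\ell$. Therefore
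\[
0=\Phi'(\ell)=\partial_\ell J_\ell(\mu)=\frac1{2\chi(2\ell)}-\frac1{2\g}.
\]
So $\chi$ first reaches $\g$ at $\bar r$, and $\bar r\ge r_0$. Extended by the constant $\g$, it is admissible in \eqref{eq:obstacle}. Since $2\ell>r_0$, the functional $J_\ell$ is the integral in \eqref{eq:obstacle} restricted to $[0,2\ell]$. The rest of that integral vanishes for $\chi$ and is nonnegative for any competitor. Hence $\chi$ solves \eqref{eq:obstacle} and $\mathcal P=\max\Phi$. The solution is unique by strict convexity, so $\bar r=r_*$.

The equation $\Gamma'(r_*)=0$ now reads $\ell=M$, so $M$ is the only maximizer of $\Phi$. The inequality $\Gamma''(r_*)\ge0$ is \eqref{eq:replicon}.

4. By stationarity $\E\,\mathrm{div}\,m=0$. By \eqref{eq:diff} this means $\E\ag{|w-m|^2}=n\g/\beta$. Thus $\E|\nabla u|^2/n\to(M-r_0/2)/\g^2=-2B'(r_*)+d_*$.
\end{proof}

\subsection{The smooth and rough phases}

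\begin{lemma}\label{lem:phase}
The pair $(\g,\beta)$ is smooth if and only if
\begin{equation}\label{eq:RS}
\beta^2\big[B(r)-B(r_0)-B'(r_0)(r-r_0)\big]\le\frac r{r_0}-1-\log\frac r{r_0}\qquad\text{for }0<r\le r_0 .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] a given $\g$ is smooth for every $\beta$ if and only if $4\g^2B''(0)\le1$;
\item[(b)] a given $\beta$ is smooth for every $\g$ if and only if $\beta\le\beta_c:=(\sup_r r^2B''(r))^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By concavity, $r_*=r_0$ if and only if $\chi_0$ solves \eqref{eq:obstacle}. Form $\Gamma$ with $\mu=\delta_{r_0}$ and $\ell=r_0/2-2\g^2B'(r_0)$. Then $\Gamma'(r_0)=0$, and \eqref{eq:RS} says that $\Gamma\ge\Gamma(r_0)$ on $(0,r_0]$. This is necessary by Steps 2 and 3 above.

Conversely, \eqref{eq:RS} gives $\Gamma''(r_0)\ge0$, and $\Gamma''$ increases on $[r_0,2\ell]$. So $r_0$ minimizes $\Gamma$, and $\delta_{r_0}$ minimizes the convex functional $J_\ell$. As in Step 3, $\chi_0$ solves \eqref{eq:obstacle}.

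Under the inequality in (a) or in (b), $\Gamma''\ge0$ on $(0,r_0]$, so \eqref{eq:RS} holds. If that inequality fails, the free parameter can be chosen so that $4\g^2B''(r_0)=\beta^2r_0^2B''(r_0)>1$. Then $r_*\ne r_0$ by \eqref{eq:replicon}.
\end{proof}

\begin{remark}[Comparison with the convexity threshold]
The spectrum of $\nabla^2f(x)$ follows the semicircle law with edges $\pm4\sqrt{B''(0)}$. So $f+|\cdot|^2/2\g$ is not convex once $16\g^2B''(0)>1$. The smooth phase lasts at least twice as long, and it lasts forever if $\beta\le\beta_c$. For $B(z)=e^{-z}$, the critical value is $\beta_c=e/2$.
\end{remark}

\begin{example}[Equality in \eqref{eq:replicon}]\label{ex:marginal}
Suppose that $4\g^2B''(r_c)=1$ for some $r_c>r_0$, and that $(B'')^{-1/2}$ is concave on $[0,r_c]$. Write $\int-B'\chi'=\int B''\chi$ in \eqref{eq:obstacle}. The new integrand is minimized pointwise by $\min(\chi_0,(4B'')^{-1/2})$, which is concave. Hence $r_*=r_c$. The concavity holds near zero if $2B''(0)B''''(0)>3B'''(0)^2$, as it does for $B(z)=e^{-z}+e^{-10z}/100$. For such $B$, equality holds in \eqref{eq:replicon} on an open set of rough parameters.
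\end{example}

\section{Derivation of the two-point law via integration by parts}

\subsection{Response to a random shift of the center}
Step 4 above says that $\beta\,w\cdot(w-m)/n$ has mean $\g$. This variable need not concentrate. The next lemma shows that, for a random center, its mean is still $\g$ after conditioning on an overlap.

\begin{lemma}\label{lem:response}
Let the center be $x=\sqrt{z_n}\,g$ with $z_n\to z>0$. Let $a$ be a random vector such that $(f,a)$ is independent of $g$ and every moment of $|a|/\sqrt n$ is bounded. Put $q=a\cdot w/n$. Then:
\begin{enumerate}
\item[(i)] $x\cdot a/n\to0$ and $x\cdot w/n\to0$;
\item[(ii)] $a\cdot(w-\tilde w)/n\to0$;
\item[(iii)] $\E\ag{\phi(q)\big(\tfrac\beta n\,w\cdot(w-m)-\g\big)}\to0$ for every bounded Lipschitz $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By stationarity, the law of $w$ given $g$ does not depend on $g$. So each of $a$ and $w$, taken alone, is independent of $g$. Hence $x\cdot a$ and $x\cdot w$ are $O(\sqrt n)$ in $L^2$, which gives (i).

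Gaussian integration by parts in $x$, together with \eqref{eq:diff}, gives
\[
\E\,(a\cdot x)(a\cdot m)=z_n\,\E\Big[\tfrac\beta\g\ag{(a\cdot(w-m))^2}-|a|^2\Big].
\]
The left side is $O(n^{3/2})$ by the Cauchy-Schwarz inequality, which proves (ii). In the same way,
\[
\E\ag{\phi(q)\,x\cdot w}=z_n\,\E\ag{\tfrac\beta\g\,\phi(q)\,w\cdot(w-m)-n\phi(q)-q\phi'(q)}.
\]
The left side is $O(\sqrt n)$. Dividing by $n$ proves (iii).
\end{proof}

\subsection{The distance between two samples}
Fix $s\in[0,1]$ and $\g_1,\g_2>0$, and let $M_i$ be the value of $M$ at time $\g_i$. Let $f^1=f$ and $f^2=sf+\sqrt{1-s^2}\,f'$, where $f'$ is an independent copy of $f$. Given these fields, draw $y^i=x^i+w^i$ independently from the local Gibbs measure of $f^i$ with center $x^i$ and time $\g_i$. Put
\[
q=\frac{w^1\cdot w^2}n,\qquad r=\frac{|y^1-y^2|^2}n .
\]

\begin{theorem}\label{thm:chaos}
For every $z>0$, the equation
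\begin{equation}\label{eq:root}
R-4s\g_1\g_2B'(R)=z+M_1+M_2
\end{equation}
has a largest root $R_s(z)>0$, and this root is simple. If the centers are deterministic and $z_n:=|x^1-x^2|^2/n\to z$, then
\[
r\to R_s(z),\qquad q\to-2s\g_1\g_2B'(R_s(z)).
\]
\end{theorem}

\begin{proof}
In Steps 1--3 we use the random centers $x^1=0$ and $x^2=\sqrt{z_n}\,g$.

1. Lemma~\ref{lem:response} applies to the second system with $a=w^1$. By stationarity we may translate both centers by $-x^2$, so it also applies to the first system with $a=w^2$. Part (i) and Lemma~\ref{lem:radius} give
\begin{equation}\label{eq:rq}
r=z+M_1+M_2-2q+o(1).
\end{equation}
By part (ii), replacing $y^1$ or $y^2$ by an independent sample changes $q$, and therefore $r$, by $o(1)$.

2. Let $\psi$ be smooth with compact support. The vector field $\psi(q)w^2$ has divergence $\psi'(q)|w^2|^2/n$ in $y^1$. Integrating by parts in $y^1$ gives
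\begin{equation}\label{eq:ibp1}
\E\ag{\psi(q)\,q}=-\frac{\g_1}n\,\E\ag{\psi(q)\,w^2\cdot\nabla f^1(y^1)}+O(1/n).
\end{equation}
Next we integrate by parts in the Gaussian fields. Let
\[
D(y,y')=\E\,\nabla f(y)f(y')=2B'(|y-y'|^2/n)\,(y-y').
\]
Since $D(y,y)=0$,
\begin{equation}\label{eq:ibp2}
\E\ag{\psi(q)\,w^2\cdot\nabla f^1(y^1)}
=\beta\,\E\ag{\psi(q)\,w^2\cdot\big[D(y^1,\tilde y^1)+sD(y^1,\tilde y^2)-sD(y^1,y^2)\big]}.
\end{equation}
The first term on the right is $o(n)$, because $B'$ is bounded and $w^2\cdot(w^1-\tilde w^1)=o(n)$. In the other two terms the arguments of $B'$ differ by $o(1)$, so
\[
w^2\cdot\big[D(y^1,\tilde y^2)-D(y^1,y^2)\big]=2B'(r)\,w^2\cdot(w^2-\tilde w^2)+o(n).
\]
Average over $\tilde w^2$, and apply Lemma~\ref{lem:response}(iii) with $\phi(q)=\psi(q)B'((z+M_1+M_2-2q)_+)$. This shows that \eqref{eq:ibp2} equals $2s\g_2n\,\E\ag{\psi(q)B'(r)}+o(n)$. By \eqref{eq:ibp1},
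\[
\E\ag{\psi(q)\big(q+2s\g_1\g_2B'(r)\big)}\to0 .
\]
The function $\psi$ is arbitrary. In view of \eqref{eq:rq}, every subsequential limit law of $r$ is carried by the nonnegative roots of \eqref{eq:root}.

3. It remains to select the root. The left side of \eqref{eq:root} is convex in $R\ge0$ and tends to infinity. By tightness and Step 2, a root exists for every $z>0$. Applying this to $z/2$ shows that the minimum of the left side is strictly less than $z+M_1+M_2$. So the largest root is positive and simple, and it is real analytic in $z>0$. For large $z$ it is the only nonnegative root.

Let $Q_n(z)$ be the value of $\E\ag q$ when $x^2=\sqrt z\,g$. Applying \eqref{eq:bochner} to the two mean fields $m^i/\sqrt n$ gives
\[
Q_n(z)=\int e^{-z|\omega|^2/2}\,\pi_n(d\omega),\qquad\|\pi_n\|_{\rm TV}\le C .
\]
These functions are analytic and uniformly bounded on $\operatorname{Re}z>0$. By Montel's theorem they have locally uniform subsequential limits. Each limit equals $(z+M_1+M_2-R_s(z))/2$ for large real $z$, and hence for all $z>0$. By \eqref{eq:rq}, $\E\ag r\to R_s(z)$. Every limit law of $r$ lives on $[0,R_s(z)]$, so $r\to R_s(z)$. The limit of $q$ follows from \eqref{eq:rq} and \eqref{eq:root}.

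4. Finally, let the centers be deterministic. For $j=1,2$, apply \eqref{eq:bochner} to the fields $\ag{(w^i/\sqrt n)^{\otimes j}}$. This represents $\E\ag{q^j}$, as a function of $x^2-x^1$, as the Fourier transform of a measure of bounded total variation. By isotropy we may replace $x^2-x^1$ by $\sqrt{z_n}\,\sigma$, with $\sigma$ uniform on the sphere of radius $\sqrt n$. A coordinate of $\sigma$ converges in total variation to a standard normal, so
\[
\sup_\omega\big|\E e^{i\omega\cdot\sigma}-\E e^{i\omega\cdot g}\big|\to0 .
\]
The first two moments of $q$ therefore have the same limits as for the random centers, and $q$ converges to the same constant. Relation \eqref{eq:rq} still holds, because the law of each $w^i$ is rotation invariant.
\end{proof}

\section{A Hamilton-Jacobi equation for the covariance}

\subsection{The Gaussian limit}
The passage from chaos to a central limit theorem through Stein's method follows \citet{cdp}.

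\begin{theorem}\label{thm:clt}
Let $\g_1,\dots,\g_k>0$, and let $x^1,\dots,x^k\in\R^n$ be deterministic, with $|x^i-x^j|^2/n\to z_{ij}\in[0,\infty)$. Then the vector
\[
n^{-1/2}\big(u(x^i,\g_i)-\E u(x^i,\g_i)\big)_{i\le k}
\]
converges in law to a centered Gaussian vector. Its $(i,j)$ covariance is $B(R)-2\g_i\g_jB'(R)^2$, where $R$ is the largest root of
\[
R-4\g_i\g_jB'(R)=z_{ij}+M_i+M_j .
\]
When $\g_i=\g_j=\g$, this covariance is $B_\g(z_{ij})$, as defined in \eqref{eq:HL}.
\end{theorem}

\begin{proof}
1. Let $u^\e=G_\e*u$. By \eqref{eq:bochner}, the inequality $(1-e^{-t})^2\le t$ and Lemma~\ref{lem:radius},
\[
\E|u^\e-u|^2\le\tfrac\e2\,\E|\nabla u|^2\le C\e n .
\]
As $z\downarrow0$, the root $R_1(z)$ decreases to the largest root at $z=0$. It therefore suffices to prove the theorem for $u^\e$, with $z_{ij}+2\e$ in place of $z_{ij}$, and then let $\e\to0$.

2. Fix real numbers $t_i$ and let $X=n^{-1/2}\sum_it_i\big(u^\e(x^i,\g_i)-\E u^\e(x^i,\g_i)\big)$. The derivative of $u(x,\g)$ with respect to $f$ in a direction $\varphi$ is $\ag{\varphi(y)}$. So $X$ is Lipschitz along the Cameron-Martin space of $f$. Let $\mathrm DX$ be its gradient in that space. The Gaussian covariance identity \citep{chatterjee,np} states that, for Lipschitz $\phi\in C^1$,
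\[
\E\,X\phi(X)=\E\,\phi'(X)\,T,\qquad T=\int_0^1\big(\mathrm DX(f^1),\mathrm DX(f^2)\big)\,ds,
\]
with $f^1,f^2$ as in Theorem~\ref{thm:chaos}. By \eqref{eq:cov},
\[
T=\sum_{i,j}t_it_j\int_0^1\E_{g,g'}\ag{B(r)}\,ds .
\]
In the $(i,j)$ term the samples have times $\g_i,\g_j$ and centers $x^i+\sqrt\e\,g$ and $x^j+\sqrt\e\,g'$, with $g'$ an independent copy of $g$. The squared distance between these centers, divided by $n$, tends to $z_{ij}+2\e>0$. By Theorem~\ref{thm:chaos} and bounded convergence, $T$ tends in $L^1$ to the constant
\[
V=\sum_{i,j}t_it_j\int_0^1B\big(R_s(z_{ij}+2\e)\big)\,ds .
\]
Taking $\phi(X)=e^{i\tau X}$ gives $\frac d{d\tau}\E e^{i\tau X}=-\tau V\,\E e^{i\tau X}+o(1)$, locally uniformly in $\tau$. Hence $X$ converges in law to $N(0,V)$.

3. The root $R_s$ is simple, so it is smooth in $s$. Differentiating \eqref{eq:root} gives $\dot R_s\,(1-4s\g_i\g_jB''(R_s))=4\g_i\g_jB'(R_s)$. It follows that
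\[
\frac d{ds}\Big[sB(R_s)-2s^2\g_i\g_jB'(R_s)^2\Big]=B(R_s),
\]
which evaluates the integrals in $V$.

4. For equal times and $s=1$, equation \eqref{eq:root} reads
\begin{equation}\label{eq:R}
R-r_*-4\g^2\big(B'(R)-B'(r_*)\big)=z .
\end{equation}
By \eqref{eq:replicon}, the left side increases strictly from zero on $[r_*,\infty)$. So the largest root $R=R(z)$ is the only root in that interval, and $R(0)=r_*$. The function maximized in \eqref{eq:HL} is concave on $[r_*,\infty)$. Its critical point is $R$, where it takes the value $B(R)-2\g^2B'(R)^2$.
\end{proof}

\subsection{The renormalization group equation}
Let primes on $B_\g$ denote derivatives in $z$. From \eqref{eq:HL} and \eqref{eq:R},
\begin{equation}\label{eq:derivs}
B_\g'(z)=B'(R(z)),\qquad B_\g''(0)=\frac{B''(r_*)}{1-4\g^2B''(r_*)}\in(0,\infty].
\end{equation}

\begin{corollary}\label{cor:frg}
For $z>0$, and at every $\g$ at which $r_*$ is differentiable,
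\begin{equation}\label{eq:frg}\tag{FRG}
\partial_\g B_\g=4\g\,(B_\g')^2-8\g\,B_\g'(0)\,B_\g'+\frac{\partial_\g r_*}{1+4\g^2B_\g''(0)}\,B_\g' .
\end{equation}
\end{corollary}

\begin{proof}
The maximum in \eqref{eq:HL} is interior and nondegenerate, so $\partial_\g B_\g=4\g(B_\g')^2+2(\partial_\g M)B_\g'$. By \eqref{eq:constants},
\[
2\,\partial_\g M=\big(1-4\g^2B''(r_*)\big)\,\partial_\g r_*-8\g B'(r_*).
\]
Now use \eqref{eq:derivs}.
\end{proof}

Inside the smooth phase $\partial_\g r_*=2/\beta$, and in Example~\ref{ex:marginal} the last term of \eqref{eq:frg} vanishes. In both cases \eqref{eq:frg} is a closed equation for $B_\g$. Up to normalization it is the equation of \citet{ldw}. In the remaining cases the obstacle problem supplies the coefficient $\partial_\g r_*$.

\subsection{Regularity of the gradient}

\begin{corollary}\label{cor:reg}
If $|x-x'|^2/n\to z>0$, then $\nabla u(x,\g)\cdot\nabla u(x',\g)/n\to-2B_\g'(z)$ in $L^2$, and
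\[
\tfrac1n\E|\nabla u(x,\g)-\nabla u(x',\g)|^2\to S(z):=2d_*+4\big(B_\g'(z)-B_\g'(0)\big).
\]
As $z\downarrow0$,
\[
S(z)-2d_*\sim
\begin{cases}
4B_\g''(0)\,z&\text{if }4\g^2B''(r_*)<1,\\[2pt]
\big(2\g^6|B'''(r_*)|\big)^{-1/2}\sqrt z&\text{if }4\g^2B''(r_*)=1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
The normalized inner product is $\ag q/\g^2$ with $s=1$. Apply Theorem~\ref{thm:chaos}, \eqref{eq:derivs} and Lemma~\ref{lem:radius}. In the second case, \eqref{eq:R} gives $z\sim2\g^2|B'''(r_*)|(R-r_*)^2$, while $S(z)-2d_*\sim(R-r_*)/\g^2$.
\end{proof}

In the second case the correlation of the gradient falls off linearly in the distance $\sqrt z$. This is the predicted cusp. By Example~\ref{ex:marginal}, it can occur on an open set of parameters.

\begin{remark}[Comparison with the heat equation]
The heat-smoothed loss $G_{\g/\beta}*f$ has limiting covariance $B(z+r_0)$; see \eqref{eq:Bn} below. In the smooth phase, local entropy has the same mean square gradient $-2B'(r_0)$. Its variance is smaller by $2\g^2B'(r_0)^2$, and its curvature $B_\g''(0)$ is larger by the factor $(1-4\g^2B''(r_0))^{-1}$. The nonlinear term in \eqref{eq:vhj} thus lowers the amplitude of the landscape and makes its gradient less regular.
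\end{remark}

\section{Algorithms for the gradient}\label{s:alg}

\subsection{A lower bound for stable algorithms}
Fix $\g$. Chaos was used to rule out stable algorithms by \citet{ams}, in the context of sampling. Here it gives the exact error.

\begin{definition}
An \emph{estimator} is a sequence of random vector fields $\hat p$ on $\R^n$ such that $(f,\hat p)$ is jointly stationary and $\E|\hat p(0)|^2=O(n)$. It is \emph{stable} if
\[
\lim_{\e\to0}\ \limsup_{n\to\infty}\ \tfrac1n\E|\hat p(\sqrt\e\,g)-\hat p(0)|^2=0,
\]
where $g$ is independent of $(f,\hat p)$.
\end{definition}

Consider an algorithm that evaluates $\nabla f$ a fixed number of times. Suppose that its output, and the offset of each query from $x$, are fixed linear combinations of earlier gradients and of Gaussian vectors. By Lemma~\ref{lem:apriori}, its output is locally Lipschitz in $x$, with a constant whose moments are bounded in $n$. It is therefore stable. This covers the Entropy-SGD, HJ and heat equation updates of \citet[Sec.~7]{deep}, with full gradients and any fixed length of the inner loop. By Jensen's inequality it also covers averages over any number of independent runs.

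\begin{theorem}\label{thm:lower}
Every stable estimator satisfies $\liminf_n\frac1n\E|\hat p(x)-\nabla u(x,\g)|^2\ge d_*$.
\end{theorem}

\begin{proof}
For a stationary field $U$, write $\|U\|^2=\E|U(0)|^2/n$ and $T_\e U=U-G_\e*U$. The operator $T_\e$ is a contraction, since its Fourier multiplier lies in $[0,1]$. Hence
\[
\|\nabla u-\hat p\|\ge\|T_\e\nabla u\|-\|T_\e\hat p\| .
\]
By stability, the last term vanishes as $n\to\infty$ and then $\e\to0$. By Lemma~\ref{lem:radius} and Corollary~\ref{cor:reg},
\[
\|T_\e\nabla u\|^2\to d_*-2B_\g'(0)+4B_\g'(\e)-2B_\g'(2\e),
\]
which tends to $d_*$ as $\e\to0$.
\end{proof}

\subsection{An optimal iteration with momentum}
Fix $\e>0$ and a number of workers $n_p$. Define variances and momentum coefficients by
\[
v_0=M+\e,\qquad v_{k+1}=v_0+2\g^2B'(2v_k),\qquad\theta_0=0,\qquad\theta_{k+1}=4\g^2B''(2v_k).
\]
The map $2v_k\mapsto2v_{k+1}$ is increasing, and $R(2\e)<2v_0$ is its largest fixed point. So $2v_k$ decreases strictly to $R(2\e)$. The convergence is geometric, because $4\g^2B''(R(2\e))<1$.

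Perturb the center once, $x'=x-\sqrt\e\,g$. Starting from $p^{-1}=p^0=0$, iterate
\begin{equation}\label{eq:alg}
p^{k+1}=\frac1{n_p}\sum_{j=1}^{n_p}\nabla f\big(x'-\g p^k+\sqrt{v_k}\,g^{k,j}\big)+\theta_k\,(p^k-p^{k-1}),
\end{equation}
where the $g^{k,j}$ are fresh standard Gaussian vectors. The estimator $p^k$ is stable and uses $kn_p$ gradients.

This is a message passing iteration, with momentum in the role of the Onsager correction. We analyze it by the conditioning method of \citet{bolthausen}. For the Sherrington-Kirkpatrick model at high temperature, \citet{ct} showed that his iteration finds the Gibbs mean. At low temperature, \citet{sellke} used such an iteration as the first stage of an optimization algorithm.

\begin{theorem}\label{thm:alg}
For every $k\ge1$ there is a constant $C_k$, independent of $n_p$, such that
\[
\limsup_{n\to\infty}\tfrac1n\E|p^k-\nabla u(x,\g)|^2\le d_*+2\big(B'(2v_{k-1})-B'(r_*)\big)+\frac{C_k}{\sqrt{n_p}} .
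\]
The middle term vanishes as $k\to\infty$ and then $\e\to0$. Hence the infimum of the limiting error over all stable estimators is $d_*$.
\end{theorem}

\begin{proof}
By stationarity we may take $x'=0$ and $x=\sqrt\e\,g$. Let $h_v=G_v*f$, with $h_0=f$. The field $(y,v)\mapsto h_v(y)$ is Gaussian with covariance $n\,K_n(|y-y'|^2/n,v+v')$, where
\begin{equation}\label{eq:Bn}
K_n(z,t)=\int\Big(1+\frac{2\lambda t}n\Big)^{-n/2}\exp\Big(-\frac{\lambda z}{1+2\lambda t/n}\Big)\nu(d\lambda)\ \longrightarrow\ B(z+t)
\end{equation}
locally uniformly, together with all derivatives in $z$. Put $b_{-1}=0$, $b_k=-2B'(2v_k)$ and $\delta_k=b_k-b_{k-1}$. Then $\g^2\delta_k=v_k-v_{k+1}>0$.

1. \emph{An orthogonal iteration.} Set $y^0=0$ and
\[
\zeta^k=P_k\nabla h_{v_k}(y^k),\qquad y^{k+1}=y^k-\g\zeta^k,
\]
where $P_k$ projects onto the orthogonal complement of $\zeta^0,\dots,\zeta^{k-1}$. These vectors do not depend on $g$. By Lemma~\ref{lem:apriori}, the moments of $|\zeta^k|/\sqrt n$ are bounded. Let $\mathcal F_k$ be generated by $\zeta^0,\dots,\zeta^{k-1}$, and define
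\[
\kappa_k(y,v)=-2\,\partial_zK_n\big(|y-y^k|^2/n,\,v+v_k\big),\qquad
c_k=\kappa_k-\sum_{j<k}\frac{c_j(y^k,v_k)}{\bar c_j}\,c_j,\qquad\bar c_k=c_k(y^k,v_k).
\]
Step 2 shows inductively that $\bar c_j\to\delta_j$. At stage $k$ we work on the $\mathcal F_k$-measurable event that $\bar c_j\ge\delta_j/2$ for all $j\le k$. Its complement is negligible, by the moment bounds.

We claim that, given $\mathcal F_k$, the field $h$ is Gaussian with mean and covariance
\begin{equation}\label{eq:cond}
\sum_{j<k}\frac{c_j(y,v)}{\bar c_j}\,\zeta^j\cdot y,\qquad\qquad
nK_n-\sum_{j<k}\frac{c_j(y,v)\,c_j(y',v')}{\bar c_j}\;y\cdot P_jy' .
\end{equation}
This is clear for $k=0$. Assume it for $k$, and let $e$ lie in the range of $P_k$. Then $e$ is orthogonal to $y^0,\dots,y^k$. So each $c_j$ with $j\le k$ has zero derivative at $y^k$ in the direction $e$. Differentiating \eqref{eq:cond} in such directions shows that, given $\mathcal F_k$,
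\begin{equation}\label{eq:zeta}
\zeta^k\sim N(0,\bar c_kP_k),\qquad\mathrm{Cov}\big(\zeta^k,h_v(y)\big)=c_k(y,v)\,P_ky .
\end{equation}
Conditioning further on $\zeta^k$ gives \eqref{eq:cond} for $k+1$.

2. \emph{Overlaps.} Let $y=x+w$ be a sample of the local Gibbs measure. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\bar c_j\to\delta_j,\qquad\tfrac1n|\zeta^j|^2\to\delta_j,\qquad\tfrac1n\,\zeta^j\cdot w\to-\g\delta_j .
\end{equation}
Assume this for $j<k$. For $j\le i\le k$, orthogonality gives $|y^i-y^j|^2/n\to v_j-v_i$. Lemmas~\ref{lem:radius} and~\ref{lem:response}(i) give $|y|^2/n\to v_0$ and $y\cdot y^j/n\to v_0-v_j$, so that $|y-y^j|^2/n\to v_j$. Therefore
\[
\kappa_j(y^i,v_i)\to b_j,\qquad\kappa_j(y,0)\to b_j .
\]
Inserting the first limit into the definition of $c_j$, successively for $j=0,\dots,k$, gives
\begin{equation}\label{eq:cj}
c_j=\kappa_j-\kappa_{j-1}+\sum_{i<j}o(1)\,\kappa_i,\qquad\kappa_{-1}=0 .
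\end{equation}
Hence $\bar c_k\to\delta_k$ and $c_k(y,0)\to\delta_k$. By \eqref{eq:zeta}, $|\zeta^k|^2/n\to\delta_k$.

Now put $q=\zeta^k\cdot w/n$, and let $\psi$ be smooth with compact support. Given $\mathcal F_k$, integrate by parts in $\zeta^k$, using \eqref{eq:zeta}:
\[
\E\ag{\psi(q)\,q}=-\frac\beta n\,\E\ag{\psi(q)\,P_kw\cdot\big(c_k(y,0)\,y-c_k(\tilde y,0)\,\tilde y\big)}+o(1).
\]
We may replace both values of $c_k$ by $\delta_k$. We may then drop $P_k$, since $(I-P_k)(w-\tilde w)=o(\sqrt n)$ by the induction hypothesis. Lemma~\ref{lem:response}(iii) with $a=\zeta^k$ gives $\E\ag{\psi(q)(q+\g\delta_k)}\to0$. As $\psi$ is arbitrary, $q\to-\g\delta_k$. This proves \eqref{eq:ind}.

Let $\bar p^k=\sum_{j<k}\zeta^j=-y^k/\g$. By \eqref{eq:ind} and \eqref{eq:diff}, both $|\bar p^k|^2/n$ and $\bar p^k\cdot\nabla u/n$ tend to $b_{k-1}$. With Lemma~\ref{lem:radius},
\begin{equation}\label{eq:err}
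\tfrac1n\E|\bar p^k-\nabla u|^2\to d_*+2\big(B'(2v_{k-1})-B'(r_*)\big).
\end{equation}

3. \emph{The momentum term.} Given $\mathcal F_k$, the vector $\nabla h_{v_k}(y^k)$ is the sum of its mean, of $\zeta^k$, and of a centered Gaussian vector with bounded variance in a space of dimension $k$. By \eqref{eq:cond}, its mean is
\[
\sum_{j<k}\frac{c_j(y^k,v_k)}{\bar c_j}\,\zeta^j+\sum_{j<k}\frac{\zeta^j\cdot y^k}{\bar c_j}\,\nabla c_j(y^k,v_k).
\]
The first sum is $\bar p^k+o(\sqrt n)$. In the second, $\zeta^j\cdot y^k/\bar c_j=-\g n+o(n)$ and $|\nabla\kappa_j|=O(n^{-1/2})$. By \eqref{eq:cj}, this sum telescopes, up to $o(\sqrt n)$, to
\[
-\g n\,\nabla\kappa_{k-1}(y^k,v_k)=4\g B''(2v_{k-1})\,(y^k-y^{k-1})+o(\sqrt n)=-\theta_k\zeta^{k-1}+o(\sqrt n).
\]
Therefore
\begin{equation}\label{eq:ideal}
\bar p^{k+1}=\nabla h_{v_k}(x'-\g\bar p^k)+\theta_k(\bar p^k-\bar p^{k-1})+o(\sqrt n).
\end{equation}

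4. \emph{Finitely many workers.} Replacing $\nabla h_{v_k}$ in \eqref{eq:ideal} by the average over the $g^{k,j}$ adds a mean square error of at most $C_kn/n_p$. By Lemma~\ref{lem:apriori}, with probability tending to one, all query points of both iterations lie in a ball on which $\nabla f$ is $C_k$-Lipschitz. Induction on $k$ gives
\[
\limsup_n\tfrac1n\E|p^k-\bar p^k|^2\le C_k/n_p .
\]
Together with \eqref{eq:err}, this proves the bound. The last assertion follows from Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Splitting of the viscous equation}
The gradient of the non-viscous Hamilton-Jacobi solution with initial data $h$ satisfies the equation of characteristics $p=\nabla h(x-\g p)$. In the smooth phase, the gradient of local entropy satisfies the same equation, with $h$ the heat-smoothed loss. This relates the three smoothings compared by \citet{deep}.

\begin{corollary}
If $(\g,\beta)$ is smooth, then $p=\nabla u(x,\g)$ satisfies
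\[
\tfrac1n\E\big|p-\nabla(G_{\g/\beta}*f)(x-\g p)\big|^2\to0 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:ideal}, $\nabla h_{v_k}(x'-\g\bar p^k)-\bar p^k=\zeta^k-\theta_k\zeta^{k-1}+o(\sqrt n)$. Let $n\to\infty$, then $k\to\infty$, then $\e\to0$. After division by $\sqrt n$, the vectors $\zeta^k$, $\zeta^{k-1}$, $x'-x$ and $\bar p^k-p$ tend to zero in mean square, by \eqref{eq:ind} and \eqref{eq:err}. Also $v_k\to r_0/2=\g/\beta$. By Lemma~\ref{lem:apriori}, with high probability $\nabla h_v(y)$ is Lipschitz in $(y,\sqrt{nv})$ on the relevant ball, uniformly in $n$. The claim follows.
\end{proof}

\section{Discussion}
For a Gaussian landscape, the regularity of local entropy and the computability of its gradient are decided by the same number $d_*$. The convexity threshold plays no special part. The gradient remains computable at a dimension-free cost until the smoothing length $r_*$ exceeds the length $r_0$ that the viscosity provides. Beyond that point, no inner loop of fixed length comes close to the homogenized limit as $n\to\infty$.

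This bears on the choice of parameters. Scoping lowers $\g$ from a large value to zero. By Lemma~\ref{lem:phase} and Sec.~\ref{s:alg}, stable algorithms can compute $\nabla u$ at every $\g$ if and only if $\beta\le\beta_c$. When $4\g^2B''(0)>1$, inequality \eqref{eq:replicon} keeps $r_*$ away from zero as $\beta\to\infty$. The optimal iteration \eqref{eq:alg} then injects noise of variance at least $r_*/2$, however small the viscosity is.

The results have three limits. They concern centers chosen independently of $f$, and so do not follow the trajectory of the outer loop. The viscosity is positive and fixed as $n\to\infty$. Finally, Theorem~\ref{thm:lower} covers only stable estimators. We do not know whether its bound holds for every algorithm that makes polynomially many queries.

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Baldassi et~al.(2015)]{baldassi} Baldassi, C., Ingrosso, A., Lucibello, C., Saglietti, L., and Zecchina, R. (2015). Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses. \emph{Phys. Rev. Lett.}, 115.

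\bibitem[Balents et~al.(1996)]{bbm} Balents, L., Bouchaud, J.-P., and M\'ezard, M. (1996). The large scale energy landscape of randomly pinned objects. \emph{J. Phys. I France}, 6.

\bibitem[Ben~Arous and Kivimae(2024)]{bak} Ben Arous, G. and Kivimae, P. (2024). The Larkin mass and replica symmetry breaking in the elastic manifold. arXiv preprint.

\bibitem[Bolthausen(2014)]{bolthausen} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.}, 325.

\bibitem[Bouchaud et~al.(1995)]{bmp} Bouchaud, J.-P., M\'ezard, M., and Parisi, G. (1995). Scaling and intermittency in Burgers turbulence. \emph{Phys. Rev. E}, 52.

\bibitem[Bray and Dean(2007)]{braydean} Bray, A. and Dean, D. (2007). Statistics of critical points of Gaussian fields on large-dimensional spaces. \emph{Phys. Rev. Lett.}, 98.

\bibitem[Chatterjee(2009)]{chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143.

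\bibitem[Chaudhari et~al.(2016)]{entropysgd} Chaudhari, P., Choromanska, A., Soatto, S., LeCun, Y., et al. (2016). Entropy-SGD: biasing gradient descent into wide valleys. arXiv:1611.01838.

\bibitem[Chaudhari et~al.(2017)]{deep} Chaudhari, P., Oberman, A., Osher, S., Soatto, S., and Carlier, G. (2017). Deep Relaxation: partial differential equations for optimizing deep neural networks. arXiv:1704.04932.

\bibitem[Chen(2013)]{chen13} Chen, W.-K. (2013). The Aizenman-Sims-Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.}, 18.

\bibitem[Chen et~al.(2017)]{cdp} Chen, W.-K., Dey, P., and Panchenko, D. (2017). Fluctuations of the free energy in the mixed $p$-spin models with external field. \emph{Probab. Theory Related Fields}, 168.

\bibitem[Chen et~al.(2015)]{chhs} Chen, W.-K., Hsieh, H.-W., Hwang, C.-R., and Sheu, Y.-C. (2015). Disorder chaos in the spherical mean-field model. \emph{J. Stat. Phys.}, 160.

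\bibitem[Chen and Panchenko(2013)]{cp} Chen, W.-K. and Panchenko, D. (2013). An approach to chaos in some mixed $p$-spin models. \emph{Probab. Theory Related Fields}, 157.

\bibitem[Chen and Tang(2021)]{ct} Chen, W.-K. and Tang, S. (2021). On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. \emph{Comm. Math. Phys.}, 386.

\bibitem[El~Alaoui et~al.(2022)]{ams} El Alaoui, A., Montanari, A., and Sellke, M. (2022). Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization. arXiv:2203.05093.

\bibitem[Eldan(2020)]{eldan} Eldan, R. (2020). A simple approach to chaos for $p$-spin models. \emph{J. Stat. Phys.}, 181.

\bibitem[Fisher(1986)]{fisher} Fisher, D.~S. (1986). Interface fluctuations in disordered systems: $5-\epsilon$ expansion and failure of dimensional reduction. \emph{Phys. Rev. Lett.}, 56.

\bibitem[Fyodorov and Sommers(2007)]{fs} Fyodorov, Y. and Sommers, H.-J. (2007). Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. \emph{Nuclear Phys. B}, 764.

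\bibitem[Klimovsky(2012)]{klimovsky} Klimovsky, A. (2012). High-dimensional Gaussian fields with isotropic increments seen through spin glasses. \emph{Electron. Commun. Probab.}, 17.

\bibitem[Le~Doussal et~al.(2008)]{ldmw} Le Doussal, P., M\"uller, M., and Wiese, K. (2008). Cusps and shocks in the renormalized potential of glassy random manifolds: how functional renormalization group and replica symmetry breaking fit together. \emph{Phys. Rev. B}, 77.

\bibitem[Le~Doussal and Wiese(2003)]{ldw} Le Doussal, P. and Wiese, K. (2003). Functional renormalization group at large $N$ for disordered elastic systems, and relation to replica symmetry breaking. \emph{Phys. Rev. B}, 68.

\bibitem[Nourdin and Peccati(2009)]{np} Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields}, 145.

\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I.~J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39.

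\bibitem[Schulz et~al.(1988)]{svbo} Schulz, U., Villain, J., Br\'ezin, E., and Orland, H. (1988). Thermal fluctuations in some random field models. \emph{J. Stat. Phys.}, 51.

\bibitem[Sellke(2024)]{sellke} Sellke, M. (2024). Optimizing mean field spin glasses with external field. \emph{Electron. J. Probab.}, 29.

\bibitem[Talagrand(2006)]{talagrand} Talagrand, M. (2006). Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields}, 134.

\end{thebibliography}
}

\end{document}
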